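# ERROR PROPAGATION IN SEQUENTIAL BLIND SOURCE EXTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how errors propagate when $N$ real sources are extracted one after another, by FastICA and deflation, from $M$ sensors in Gaussian noise. We obtain bounds that do not grow with the number of stages, provided that the noise left by zero-forcing is below a constant and each stage converges near a new source. With exact statistics, no output is worse than zero-forcing, up to a second order term. With $T$ snapshots, a nonlinearity with bounded derivatives, sources that are Lipschitz functions of Gaussian variables and a zero-forcing noise covariance of norm $\delta$, all the outputs have error $O(\delta+(M+\log T)/T)$ for any given order of extraction. A record of length proportional to $M$ thus suffices for the last source as well as for the first. Finally, an example shows that an error can be amplified exponentially when only the Wiener errors are small.

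## 1. INTRODUCTION

Blind Source Extraction (BSE) recovers some of the independent sources present in a linear mixture. Alternating it with deflation, which removes each output from the observations, gives one of the standard ways of separating them all [2, 3]. Its usual objection is that the errors of the early stages accumulate in the later ones [4]. Cruces, Cichocki and Castedo [1] considered large noisy mixtures and reduced the number of deflations by extracting sources in groups. Their analysis covers one stage, with exact cumulants and orthogonal whitened mixing columns. It leaves open how much accuracy a long chain of deflations loses.

The asymptotic variance of deflationary FastICA [5] and the noise bias of FastICA [6] are known for a fixed number of sources. Results for many sources, as far as we know, change the algorithm or require errors that vanish with $N$. Arora et al. [7] avoid accumulation by optimizing each output again in the undeflated space. Analyses of deflation by tensor subtraction tolerate perturbations of order $1/N$ [8] or, for fourth order tensors, $N^{-1/3}$ [9]. Voss et al. [10] remove the noise bias by replacing the whitening metric. Auddy and Yuan [11] showed, without noise, that a number of snapshots linear in the dimension is statistically sufficient, using a different estimator. Their polynomial time method uses about quadratically many.

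Here we analyze the unmodified algorithm of Table 1, uniformly in $N$. Theorem 1 treats the noise bias, for the kurtosis and for smooth nonlinearities. Theorem 2, the main result, treats noise and sampling errors together, for smooth nonlinearities and sources that are Lipschitz functions of Gaussian variables. Both assume weak zero-forcing noise. Both show that a fixed point exists near every remaining source and that every such fixed point is accurate. They do not assert that a random initialization finds one.

The observations are
$$\mathbf x=\mathbf A\mathbf s+\mathbf g, \tag{1}$$
where $\mathbf A$ is a real $M\times N$ matrix of full column rank. The sources are independent, with zero mean and unit variance. The noise $\mathbf g$ is centered, Gaussian and independent of $\mathbf s$, and it may be spatially correlated. The covariance of $\mathbf x$ is nonsingular. Sources are numbered in their order of extraction.

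For random variables we write $\langle u,v\rangle=E[uv]$. The *error* of an output $y=\mathbf b^\top\mathbf x$ for source $i$ is
$$1-\langle y,s_i\rangle^2/\|y\|^2=1/(1+\mathrm{SINR}),$$
where SINR is the signal to interference plus noise ratio. The error of the $k$-th output for source $k$ is $\varepsilon_k$. The *zero-forcing output* $\tilde s_i=s_i+n_i$ is the output that contains $s_i$ with unit gain, no other source, and the least noise power $\nu_i=E[n_i^2]$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\circ$ the Hadamard product. The coordinate vectors are $\mathbf e_j$, and $\mathbf I_k=[\mathbf e_1,\dots,\mathbf e_k]$. Sample averages are denoted by $\hat E$, and
$$\gamma_i=E[s_i\varphi(s_i)-\varphi'(s_i)].$$

**Table 1: Sequential extraction with nonlinearity $\varphi$.**

1. Center and whiten the observations to obtain $\mathbf z$. Set $\mathbf P=\mathbf I$.
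2. Extraction: until $\mathbf u$ is fixed up to sign, repeat
$$\mathbf u\leftarrow\mathbf P\big(\hat E[\mathbf z\varphi(\mathbf u^\top\mathbf z)]-\hat E[\varphi'(\mathbf u^\top\mathbf z)]\mathbf u\big),\qquad \mathbf u\leftarrow\mathbf u/\|\mathbf u\|.$$
3. Deflation: store $y=\mathbf u^\top\mathbf z$, set $\mathbf P\leftarrow\mathbf P-\mathbf u\mathbf u^\top$ and return to 2.

For $\varphi(y)=y^3$, the fixed points and the deflation are those of [1] with groups of one source, up to scale.

Section 2 describes a single stage. Section 3 bounds the errors of the whole sequence, with exact statistics in Subsection 3.1, with a finite record in Subsection 3.2, and under global optimization in Subsection 3.3. Section 4 gives the example of exponential amplification, and Section 5 concludes.

## 2. EXTRACTION OF ONE SOURCE IN GAUSSIAN NOISE

We begin with exact expectations in Table 1. Let $\mathcal H_0$ be the span of the sensors. Let $\mathcal H_k$ be its subspace orthogonal to the outputs $y_1,\dots,y_k$, which are orthonormal, and let $\mathcal P_k$ project onto $\mathcal H_k$. With $G_{ji}=\langle y_j,s_i\rangle$, the least error still attainable for source $i$ is
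$$m_i^{(k)}=\|s_i-\mathcal P_ks_i\|^2=m_i^{(0)}+\sum_{j\le k}G_{ji}^2. \tag{2}$$
In particular, $m_i^{(0)}$ is the Wiener error.

One blind stage is known to be close to a Wiener filter [6, 12]. We need this fact in the following entrywise form.

**Lemma 1** *Assume one of the following.*

*(a) $\varphi(y)=y^3$, the kurtoses satisfy $|\kappa_i|\le\kappa_{\max}$, and $|\kappa_k|\ge\kappa_{\min}>0$. Put $L=2\kappa_{\max}/\kappa_{\min}$.*

*(b) $\varphi$ is odd, $|\varphi'|,|\varphi''|\le1$, $E|s_i|^3\le\mu_3$, and $|\gamma_k|\ge\gamma>0$. Put $L=(\mu_3+2)/\gamma$.*

*Let $y$ have unit variance and error $\varepsilon\le1/(8L^2)$ for source $k$, and let $G_i=\langle y,s_i\rangle$. Then there is $c_k\neq0$ such that, for every output $u$,*
$$E[u\varphi(y)]-E[\varphi'(y)]\langle u,y\rangle=c_k\langle u,w(y)\rangle,$$
$$w(y)=s_k+\sum_{i\ne k}r_is_i,\qquad |r_i|\le LG_i^2. \tag{3}$$

**Proof:** The left side is linear in $u$. It vanishes on the noise, by Gaussian integration by parts. Let $c_i$ be its value at $u=s_i$, so that $r_i=c_i/c_k$.

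In case (a), $c_i=\kappa_iG_i^3$. The claim follows from $|G_i|\le|G_k|$ and $G_k^2\ge1/2$.

In case (b), expand $\varphi$ and $\varphi'$ around $y-G_is_i$, which is independent of $s_i$. The terms linear in $G_i$ cancel, and $|c_i|\le(\mu_3/2+1)G_i^2$. Choosing the sign of $y$ so that $G_k>0$, we also have $|c_k-\gamma_k|\le3\|y-s_k\|\le3\sqrt{2\varepsilon}\le\gamma/2$. □

Note that $L\ge1$ in both cases. We call stage $k$ *locked with tolerance $\zeta$* if $\varepsilon_k\le1/(8L^2)$ and $y_k$ is a multiple of $\mathcal P_{k-1}w_k\neq0$, where
$$w_k=w(y_k)+f_k,\qquad\|f_k\|\le\zeta. \tag{4}$$
The term $f_k$ represents an arbitrary error in the update. For $\zeta=0$, these outputs are the fixed points of Table 1 whose error is at most $1/(8L^2)$. We write $r_{ki}$ for the coefficients of $w(y_k)$, with $r_{kk}=0$.

**Lemma 2** *A nonzero multiple of $\mathcal P_{k-1}(s_k+d)$ has error at most $m_k^{(k-1)}+\|d\|^2$. Hence a locked stage satisfies*
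$$\varepsilon_k\le m_k^{(k-1)}+(L\varepsilon_k+\zeta)^2,\qquad \varepsilon_k\le\tfrac43\big(m_k^{(k-1)}+2\zeta^2\big). \tag{5}$$

**Proof:** The error is the squared distance from $s_k$ to the line of the output. It is at most
$$\|s_k-\mathcal P_{k-1}(s_k+d)\|^2=m_k^{(k-1)}+\|\mathcal P_{k-1}d\|^2.$$
For (5), use $\sum_i|r_{ki}|\le L\varepsilon_k$ and $2L^2\varepsilon_k\le1/4$. □

## 3. SEQUENTIAL EXTRACTION: PROPAGATION OF THE ERRORS

Equations (2) and (5) alone would allow the errors to double at each stage. The property that prevents this is that the deflated space can be described without the outputs. By (4) and induction,
$$\mathcal H_k=\{u\in\mathcal H_0:\ \langle u,w_j\rangle=0,\ j\le k\}. \tag{6}$$
It therefore suffices to show that this system of constraints stays well conditioned.

### 3.1. Deflation with Exact Statistics

**Theorem 1** *Let the assumptions (a) or (b) of Lemma 1 hold for every source, and let $\nu_i\le\delta$ for all $i$. Put $b=L\delta+N\zeta$ and assume $L^2b\le1/200$. Suppose that stages $1,\dots,k$ are locked with tolerance $\zeta$, where $0\le k\le N$.*

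*(i) For every $j\le k$,*
$$\varepsilon_j\le\nu_j+100b^2. \tag{7}$$
*If $k=N$, then $|\varepsilon_N-\nu_N|\le100b^2$.*

*(ii) For each remaining source, stage $k+1$ has an exact fixed point locked on it. In case (a), every global maximizer of the absolute kurtosis among unit variance outputs in $\mathcal H_k$, $k<N$, is such a fixed point.*

**Proof:** We show by induction on $k$ that
$$m_i^{(k)}\le\nu_i+81b^2\le2b/L,\qquad i>k. \tag{8}$$
This is clear for $k=0$. Suppose that it holds up to $k-1$. Then (5) gives $\varepsilon_j\le3b/L$ for $j\le k$. Since $G_{ki}^2\le\varepsilon_k$, equation (2) gives the provisional bound $m_i^{(k)}\le5b/L$ for $i>k$.

Consider the sum $\sum_{j\le k,\,j\ne l}G_{jl}^2$. For $l\le k$ it is at most $\varepsilon_l$, by Bessel's inequality. For $l>k$ it is at most $m_l^{(k)}$. Because the bound (3) is quadratic, it follows that
$$\sum_{j\le k}|r_{jl}|\le5b\quad\text{for every }l. \tag{9}$$
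Write $\langle\tilde s_l,w_j\rangle=1_{j=l}+R_{jl}$, where $R_{jl}=r_{jl}+\langle\tilde s_l,f_j\rangle$. Each column of $\mathbf R$ has $\ell_1$ norm at most $5b+2N\zeta\le7b$.

Fix $i>k$. By a Neumann series, there is a vector $\mathbf a$ with $\|\mathbf a\|_1\le7b/(1-7b)\le8b$ such that $u=\tilde s_i-\sum_{l\le k}a_l\tilde s_l$ satisfies all the constraints (6). Separating sources and noise,
$$m_i^{(k)}\le\|u-s_i\|^2\le(8b)^2+\big(\sqrt{\nu_i}+8b\sqrt\delta\big)^2\le\nu_i+81b^2.$$
This proves (8). The first inequality in (5) adds at most $16b^2$, which gives (7).

Now let $k=N$. The column sums in (9) are then at most $3b$. The equations $\langle y_N,w_j\rangle=0$, $j<N$, imply
$$\sum_{j<N}|G_{Nj}|\le4b/(1-3b)\le5b.$$
The output $y_N-\sum_{j<N}G_{Nj}\tilde s_j$ contains no source other than $s_N$, so its noise has norm at least $|G_{NN}|\sqrt{\nu_N}$. Therefore $\varepsilon_N\ge(1-\varepsilon_N)\nu_N-10b\delta\ge\nu_N-13b^2$.

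For (ii), fix $i>k$. The unit outputs $y\in\mathcal H_k$ with $\langle y,s_i\rangle>0$ and error at most $3b/L$ form a nonempty spherical cap. By Lemma 2, the continuous map $y\mapsto\mathcal P_kw(y)/\|\mathcal P_kw(y)\|$ produces an error of at most $2b/L+9b^2\le3b/L$. It also preserves the sign of the correlation. Brouwer's theorem gives a fixed point.

Finally, in case (a), let $\kappa_*$ be the largest remaining absolute kurtosis, and put $m=2b/L$. The normalized projection of that source onto $\mathcal H_k$ has absolute kurtosis at least $\kappa_*(1-m)^2-\kappa_{\max}m^2$. Any unit $y\in\mathcal H_k$ has $G_j^2\le\varepsilon_j$ for $j\le k$, so its absolute kurtosis is at most $\kappa_*\max_{i>k}G_i^2+3b\kappa_{\max}/L$. A maximizer thus has error at most $6b\le1/(8L^2)$ for some remaining source. Being stationary, it is a fixed point. □

For $\zeta=0$ the bound is $\nu_j+100L^2\delta^2$, whatever the number of sources, their order and the correlation of the noise. The source extracted last attains it to first order.

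### 3.2. Deflation with a Finite Record

With $T$ independent snapshots, each update has a sampling error of order $\sqrt{M/T}$. Treating these errors as arbitrary, as in Theorem 1, would call for $T$ of order $MN^2$. The next theorem shows that order $M$ is enough, although all the stages reuse the same data. The error of an estimated filter is measured on new data.

**Theorem 2** *Assume that:*

- *$s_i=h_i(\xi_i)$, where $\xi_i$ is standard normal and $h_i$ is $\mu$-Lipschitz;*
- *$\varphi$ is odd, $|\varphi'|,|\varphi''|,|\varphi'''|\le1$, and $|\gamma_i|\ge\gamma>0$ for $i\le N$;*
- *the covariance of $(n_1,\dots,n_N)$ has norm at most $\delta$.*

*There are constants $c,C_0,\varepsilon_0>0$, depending only on $\mu$ and $\gamma$, with the following property. Let*
$$D\ge M+\log T,\qquad\theta^2=\delta+D/T\le c,$$
*and fix an order of extraction. With probability at least $1-e^{-D}$, the following holds successively for $k=1,\dots,N$. Stage $k$ has, up to sign, exactly one fixed point with error at most $\varepsilon_0$ for source $k$. The iteration converges to it geometrically, up to sign, from every start with error at most $\varepsilon_0$. Its error satisfies*
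$$\varepsilon_k\le C_0(\delta+D/T). \tag{10}$$

Uniform sources, for example, satisfy the first assumption, and $\varphi=\frac12\tanh$ satisfies the derivative bounds. For $D$ of order $M$, (10) is the order of the error of the first stage alone: the Wiener error can be $\delta/(1+\delta)$, and the asymptotic sampling error is proportional to $(M-1)/T$ [5]. Adding $N\log N$ to $D$ and taking a union bound covers all the orders at once, including orders that depend on the data.

The proof uses two standard tools. The first is a perturbation bound for the QR factorization [13], and the second is Gaussian concentration [14].

**Lemma 3** *(a) On the set $\|\mathbf V-\mathbf I_k\|\le1/2$, Gram–Schmidt orthonormalization is 3-Lipschitz in Frobenius norm.*

*(b) Let $\mathbf F$ be a $p\times q$ matrix function of a standard Gaussian vector. Suppose that it is $\ell$-Lipschitz in Frobenius norm on a set $\mathcal G$ of probability at least $1/2$. Then, outside a subset of $\mathcal G$ of probability at most $e^{-20D}$,*
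$$\|\mathbf F-E[\mathbf F\mid\mathcal G]\|\le C\ell\sqrt{p+q+D}.$$

**Proof:** (a) Differentiating $\mathbf V=\mathbf U\mathbf R$ gives $d\mathbf V\,\mathbf R^{-1}=d\mathbf U+\mathbf U\,d\mathbf R\,\mathbf R^{-1}$. So $d\mathbf U$ and $d\mathbf V\,\mathbf R^{-1}$ have the same component orthogonal to the range of $\mathbf U$. The matrix $\mathbf U^\top d\mathbf U$ is skew-symmetric and has the same strictly lower part as $\mathbf U^\top d\mathbf V\,\mathbf R^{-1}$. Hence $\|d\mathbf U\|_F\le2\sqrt2\|d\mathbf V\|_F$, and the set is convex.

(b) Extend $\mathbf F$ by Kirszbraun's theorem. For unit $\mathbf a,\mathbf b$, the variable $\mathbf a^\top\mathbf F\mathbf b$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\ell^2}$. Conditioning on $\mathcal G$ moves that mean by at most $2\ell$. Take a union bound over $1/4$-nets of the two spheres. □

We will show that the whole separating matrix is a Lipschitz function of the data as long as two spectral norms are controlled. Concentration then restores that control at every stage. Lipschitz concentration and Stein's formula have been used for implicitly defined estimators in [15, 16].

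**Proof of Theorem 2:** We choose constants in this order: $\alpha$ small, $K\ge1$, $K'$ large, and $c$ small. The letter $C$ denotes constants that depend only on $\mu,\gamma$, and not on these choices. Put $\eta=K'\theta$.

*Step 1: coordinates and an initial event.* Complete the zero-forcing outputs with an orthonormal basis of the outputs that contain only noise. By minimality of $\nu_i$, these are independent of the $n_i$, and we regard them as $M-N$ extra Gaussian sources. Table 1 is equivariant, so we may assume that $\mathbf x=\mathbf s+\mathbf n$ in $\mathbb R^M$, with $\|\mathrm{Cov}(\mathbf n)\|\le\delta$.

Let $\mathbf S$ and $\mathbf X$ be the $T\times M$ data matrices, and define
$$\mathbf\Pi=\mathbf I-\mathbf 1\mathbf 1^\top/T,\qquad\mathbf W=(\mathbf X^\top\mathbf\Pi\mathbf X/T)^{-1/2},\qquad\mathbf Z=\mathbf\Pi\mathbf X\mathbf W.$$
The matrix $\mathbf X$ is a $C$-Lipschitz function of a standard Gaussian array $\boldsymbol\xi$, with $S_{ti}=h_i(\xi_{ti})$.

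Let $\sigma_i(\xi)=\int_0^1E\,h_i'(\rho\xi+\sqrt{1-\rho^2}\,\xi')\,d\rho$, where $\xi'$ is standard normal. The Gaussian covariance identity reads
$$E[h_i(\xi)f(\xi)]=E[\sigma_i(\xi)f'(\xi)],\qquad|\sigma_i|\le\mu. \tag{11}$$
The variables $\tau_i=\sigma_i(\xi_i)h_i'(\xi_i)-1$ are independent, bounded and centered.

Let $\mathcal G_0$ be the event on which the following hold.

- (E1) $\|\mathbf W-\mathbf I\|\le C\theta$ and $\|\mathbf Z-\mathbf S\|\le C\theta\sqrt T$, and the matrix $(\tau_{ti})$ has norm at most $C\sqrt T$.
- (E2) For each $j$, the sample averages of $\mathbf s\varphi(s_j)$, $\varphi'(s_j)$, $\varphi'(s_j)\mathbf s\mathbf s^\top$, $\varphi''(s_j)\mathbf s$ and $\varphi'(s_j)\boldsymbol\tau$ are within $C\theta$ of their means.
- (E3) Every submatrix $\mathbf Z_I$ of at most $2\alpha T$ rows has norm at most $\alpha^{1/3}\sqrt T$.

This event has probability at least $1-e^{-20D}$. Indeed, (E1) and (E2) follow from Bernstein's inequality on $1/4$-nets [14]. For (E3), a union bound over the sets $I$ gives $\|\mathbf S_I\|\le C(\sqrt{\alpha T\log(1/\alpha)}+\sqrt D)$, and (E1) transfers this bound to $\mathbf Z_I$.

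The inverse square root is Lipschitz in Frobenius norm on symmetric matrices with spectrum in $[1/2,2]$. So any two data sets in $\mathcal G_0$ satisfy
$$\sqrt T\|\mathbf W-\mathbf W'\|_F+\|\mathbf Z-\mathbf Z'\|_F\le C\|\boldsymbol\xi-\boldsymbol\xi'\|. \tag{12}$$

*Step 2: the update near a source.* With $y=\mathbf u^\top\mathbf z$, define
$$\mathbf v_j(\mathbf u)=\gamma_j^{-1}\big(\hat E[\mathbf z\varphi(y)]-\hat E[\varphi'(y)]\mathbf u\big).$$
Let $\mathcal C_j$ be the cap of unit vectors within distance $\alpha$ of $\mathbf e_j$. We claim that, on $\mathcal G_0$,
$$\|\mathbf v_j(\mathbf e_j)-\mathbf e_j\|\le C\theta,\qquad\|\mathbf v_j(\mathbf u)-\mathbf v_j(\mathbf u')\|\le\tfrac1{10}\|\mathbf u-\mathbf u'\|\ \text{ on }\mathcal C_j. \tag{13}$$
The first bound follows from (E1) and (E2). The Jacobian of $\gamma_j\mathbf v_j$ is
$$\hat E[\varphi'(y)\mathbf z\mathbf z^\top]-\hat E[\varphi'(y)]\mathbf I-\mathbf u\,\hat E[\varphi''(y)\mathbf z]^\top.$$
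On the ball $\|\mathbf u-\mathbf e_j\|\le\alpha$ we have $\hat E(y-s_j)^2\le4\alpha^2$. So $|y-s_j|>2\sqrt\alpha$ on at most $\alpha T$ snapshots. By (E3), replacing $y$ by $s_j$ in the first term costs at most $2\sqrt\alpha+2\alpha^{2/3}$. In the other terms it costs at most $C\alpha$.

By (E1), (E2) and independence, the Jacobian is therefore within $C\sqrt\alpha$ of a bounded multiple of $\mathbf e_j\mathbf e_j^\top$. For unit vectors in the cap, $(\mathbf u-\mathbf u')^\top(\mathbf u+\mathbf u')=0$ implies $|u_j-u_j'|\le\alpha\|\mathbf u-\mathbf u'\|$. This proves (13) for small $\alpha$.

*Step 3: one more stage.* Given the fixed points $\mathbf u_j\in\mathcal C_j$ of the first $k$ stages, put
$$\mathbf U_k=[\mathbf u_j]_{j\le k},\qquad\mathbf V_k=[\mathbf v_j(\mathbf u_j)]_{j\le k},\qquad\mathbf\Phi_k=\varphi(\mathbf Z\mathbf U_k),$$
where $\varphi$ acts entrywise. We construct these inductively, with $\mathbf U_k$ the Gram–Schmidt factor of $\mathbf V_k$. Let $\mathcal G_k$ be the subset of $\mathcal G_{k-1}$ on which
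$$\|\mathbf V_k-\mathbf I_k\|\le\eta,\qquad\|\mathbf\Pi\mathbf\Phi_k\|\le K\sqrt T. \tag{14}$$
We will prove that $\Pr(\mathcal G_k^c)\le(1+kT)e^{-20D}$, which is at most $e^{-10D}$. Assume this for $k-1$, and work on $\mathcal G=\mathcal G_{k-1}$.

The deflation projector $\mathbf P$ annihilates exactly the range of $\mathbf V_{k-1}$. Since $\|\mathbf V_{k-1}^\top\mathbf e_k\|\le\eta$, we have $\|\mathbf P\mathbf e_k-\mathbf e_k\|\le2\eta$. Normalization is 2-Lipschitz on vectors of norm at least $1/2$. By (13), the map $\mathbf u\mapsto\mathbf P\mathbf v_k(\mathbf u)/\|\mathbf P\mathbf v_k(\mathbf u)\|$ thus sends $\mathcal C_k$ into itself and contracts it by a factor $1/5$.

Let $\mathbf u_k$ be its fixed point. The same estimates give, for every $j\le k$,
$$\|\mathbf u_j-\mathbf e_j\|\le5\eta+C\theta,\qquad\|\mathbf v_j(\mathbf u_j)-\mathbf e_j\|\le\eta/2+C\theta. \tag{15}$$
We now drop the subscript $k$ from the matrices. Appending one column to (14) gives the provisional bounds
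$$\|\mathbf V-\mathbf I_k\|\le2\eta\le1/2,\qquad\|\mathbf\Pi\mathbf\Phi\|\le(K+1)\sqrt T\quad\text{on }\mathcal G. \tag{16}$$

*Step 4: Lipschitz dependence on the data.* Take two data sets in $\mathcal G$, and pass from $\mathbf V$ to $\mathbf V'$ by changing first $\mathbf U$ and then $\mathbf Z$. By (13), the first change costs at most $\|\mathbf U-\mathbf U'\|_F/10$. For the second, the columns of $\mathbf Z$ and $\mathbf Z'$ are centered, so
$$\mathbf Z^\top\varphi(\mathbf Z\mathbf U')-\mathbf Z'^\top\mathbf\Phi'=\mathbf Z^\top\big(\varphi(\mathbf Z\mathbf U')-\mathbf\Phi'\big)+(\mathbf Z-\mathbf Z')^\top\mathbf\Pi\mathbf\Phi'.$$
This has Frobenius norm at most $(K+2)\sqrt T\|\mathbf Z-\mathbf Z'\|_F$. The vector of averages $\hat E\varphi'(y_j)$ changes by at most $\|\mathbf Z-\mathbf Z'\|_F/\sqrt T$. Thus
$$\|\mathbf V-\mathbf V'\|_F\le\tfrac1{10}\|\mathbf U-\mathbf U'\|_F+CK\|\mathbf Z-\mathbf Z'\|_F/\sqrt T.$$
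Lemma 3(a) gives $\|\mathbf U-\mathbf U'\|_F\le3\|\mathbf V-\mathbf V'\|_F$. Together with (12), this shows that
$$\mathbf U,\ \mathbf V\text{ and }\mathbf B=\mathbf W\mathbf U\text{ are }CK/\sqrt T\text{-Lipschitz on }\mathcal G. \tag{17}$$

*Step 5: restoring the bound on $\mathbf\Phi$.* Split the snapshots into at most $1/\alpha$ blocks $I$, each of size at most $2\alpha T$. By (12), (17) and (E3), the matrix $\mathbf\Phi_I=\varphi(\mathbf Z_I\mathbf U)$ is $C(1+K\alpha^{1/3})$-Lipschitz on $\mathcal G$. Apply Lemma 3(b) to each block, using $M\le D\le\alpha T$, and add the squared norms:
$$\|\mathbf\Phi-E[\mathbf\Phi\mid\mathcal G]\|\le C(1+K\alpha^{1/3})\sqrt T. \tag{18}$$
The event $\mathcal G$ is invariant under permutations of the snapshots. So $E[\mathbf\Phi\mid\mathcal G]$ has equal rows and is annihilated by $\mathbf\Pi$. With the constant of (18), choose $C\alpha^{1/3}\le1/2$ and $K\ge2C$. The second bound of (14) follows.

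*Step 6: restoring the bound on $\mathbf V$.* By (17) and Lemma 3(b), outside a set of probability $e^{-20D}$,
$$\|\mathbf V-E[\mathbf V\mid\mathcal G]\|\le CK\theta. \tag{19}$$
It remains to show that this mean is nearly diagonal.

Extend $\mathbf B$ to all $\boldsymbol\xi$ by Kirszbraun's theorem, and project it onto the convex set $\|\mathbf B\|\le2$. This preserves its Lipschitz constant and its values on $\mathcal G$. Define everywhere
$$\mathbf Y=\mathbf\Pi\mathbf X\mathbf B,\qquad\mathbf F=\mathbf S^\top\mathbf\Pi\varphi(\mathbf Y)/T-\mathbf B\,\mathrm{diag}\big(\hat E\varphi'(y_j)\big),\qquad Q_{ij}=\hat E[\tau_i\varphi'(y_j)],$$
where $y_j$ is the $j$-th column of $\mathbf Y$. On $\mathcal G$, (E1) and (16) give $\|\mathbf V\,\mathrm{diag}(\gamma_j)-\mathbf F\|\le CK\theta$.

Apply (11) to each factor $S_{ti}$ in $E[\mathbf F]$, with
$$\frac{\partial Y_{t'j}}{\partial\xi_{ti}}=\Pi_{t't}\,h_i'(\xi_{ti})B_{ij}+\Big(\mathbf\Pi\mathbf X\frac{\partial\mathbf B}{\partial\xi_{ti}}\Big)_{t'j}. \tag{20}$$
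We have $\sum_{t'}\Pi_{tt'}^2\varphi'(Y_{t'j})=\varphi'(Y_{tj})+O(1/T)$. So the first term of (20), combined with the second term of $\mathbf F$, contributes $E[\mathbf B\circ\mathbf Q]$ and a remainder of norm at most $C\sqrt M/T$.

For the second term of (20), test against unit vectors $\mathbf a\in\mathbb R^M$ and $\mathbf b\in\mathbb R^k$. Its contribution is
$$\frac1T\sum_{t,t'}\Pi_{tt'}\,E\sum_jb_j\,\varphi'(Y_{t'j})\,\big(\mathbf\Pi\mathbf X\,\partial_t\mathbf B\big)_{t'j},\qquad\partial_t=\sum_ia_i\sigma_i(\xi_{ti})\frac{\partial}{\partial\xi_{ti}}.$$
The direction of $\partial_t$ has length at most $\mu$, so $\|\partial_t\mathbf B\|_F\le CK/\sqrt T$. Each row of $\mathbf\Pi\mathbf X$ has expected norm at most $C\sqrt M$, and $\sum_{t'}|\Pi_{tt'}|\le2$. This contribution is therefore at most $CK\sqrt{M/T}$, and
$$\|E[\mathbf F]-E[\mathbf B\circ\mathbf Q]\|\le CK\theta. \tag{21}$$
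The norms of $\mathbf F$ and $\mathbf B\circ\mathbf Q$ have second moments at most $CT^2$, and $\Pr(\mathcal G^c)\le T^{-10}$. So (21) also holds for the expectations conditioned on $\mathcal G$.

Let $\mathbf B^o$ and $\mathbf Q^o$ be the off-diagonal parts of $\mathbf B$ and $\mathbf Q$. On $\mathcal G$ they obey two bounds.

- Every row of $\mathbf B^o$ has norm at most $C\eta$. For $i\le k$, use $\sum_{j\ne i}U_{ij}^2\le1-U_{ii}^2\le\|\mathbf u_i-\mathbf e_i\|^2$. For $i>k$, (16) gives $\|\mathbf U^\top\mathbf e_i\|\le4\eta$. Also, $\|\mathbf B-\mathbf U\|\le C\theta$.
- Every column of $\mathbf Q^o$ has norm at most $C\eta$. Replacing $y_j$ by $s_j$ costs at most $C\eta$, by (E1) and (15). Then apply (E2), noting that $E[\tau_i\varphi'(s_j)]=0$ for $i\ne j$.

By the Cauchy–Schwarz inequality, the norm of a Hadamard product is at most the largest row norm of one factor times the largest column norm of the other. Hence $\|\mathbf B^o\circ\mathbf Q^o\|\le C\eta^2$.

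It follows from (19) and (21) that $\mathbf V$ is within $CK\theta+C\eta^2$ of a diagonal matrix. Its diagonal entries are controlled by (15), so
$$\|\mathbf V-\mathbf I_k\|\le\eta/2+CK\theta+C\eta^2.$$
This is at most $\eta$ when $K'\ge4CK$ and $c$ is small. Steps 5 and 6 exclude at most $T$ events of probability $e^{-20D}$, which completes the induction.

*Step 7: conclusion.* On $\mathcal G_N$, the filter $\mathbf W\mathbf u_k$ is within $C\eta$ of $\mathbf e_k$. Its error is at most $C\eta^2+C\delta$, which proves (10). Conversely, by (E1), a unit vector whose filter has error at most $\varepsilon_0=\alpha^2/8$ lies in $\pm\mathcal C_k$. As $\varphi$ is odd, the iteration of Table 1 agrees there, up to sign, with the contraction of Step 3. This gives uniqueness and convergence. □

### 3.3. Extraction by Global Optimization

No assumption on the initialization is needed if each stage minimizes a valid contrast exactly. Let $J'=\varphi$, with $J(0)=0$.

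**Corollary 1** *In Theorem 2, let $M=N$, let the sources have a common law, and take $D=M+M\log M+\log T$. Suppose that, for some $c_1>0$ and all unit vectors $\mathbf a$,*
$$EJ(\mathbf a^\top\mathbf s)\ge EJ(s_1)+c_1\big(1-\max_ia_i^2\big). \tag{22}$$
*Let $c$ also be small in terms of $c_1$. With probability at least $1-2e^{-M}$, minimizing $\hat EJ(\mathbf u^\top\mathbf z)$ over the deflated unit sphere at each stage extracts every source once, with the error (10).*

**Proof:** Apply Theorem 2 to all the $M!$ orders. By (E1) and Bernstein's inequality on a $\theta$-net, outside an event of probability $e^{-D}$,
$$|\hat EJ(\mathbf u^\top\mathbf z)-EJ(\mathbf u^\top\mathbf s)|\le C\sqrt\theta$$
for all unit $\mathbf u$. Compare a minimizer with the fixed point of any remaining source. By (22), the minimizer satisfies $1-\max_iu_i^2=O(\sqrt\theta)$, so it lies in some cap $\pm\mathcal C_i$. The index $i$ is new, by orthogonality to the earlier vectors. The minimizer is stationary, so it is the fixed point of that cap. □

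For example, take $J=\frac12\log\cosh$ and $s_i=\sqrt{\omega_i}\,\xi_i$, where $\omega_i$ takes two positive values and is independent of $\xi_i$. The function $q(v)=EJ(\sqrt v\,\xi)$ is strongly concave between those values, and $EJ(\mathbf a^\top\mathbf s)=E\,q(\sum_ia_i^2\omega_i)$. The gap in Jensen's inequality is at least a constant times $\mathrm{Var}(\omega)(1-\sum_ia_i^4)$, which gives (22) uniformly in $M$. Moreover, $\gamma_i=2\,\mathrm{Cov}(\omega,q'(\omega))<0$. The monotone map from the normal law to this law has a continuous derivative with finite limits at infinity, so it is Lipschitz.

## 4. AN EXAMPLE OF EXPONENTIAL AMPLIFICATION

One might hope to replace the zero-forcing assumption by small Wiener errors. To test this, let $g_0$ be standard normal and consider
$$x_i=s_i+\lambda_ig_0,\qquad\lambda_i^2=\delta(1+\delta)^{N-1-i}\ \ (i<N),\qquad\lambda_N=0, \tag{23}$$
with $\lambda_i\ge0$ and $N$ so large that $\lambda_1\ge2$. The last source has a noise-free sensor of its own.

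An ideal deflation, with $w_k=s_k$, leaves $\mathcal H_{k-1}=\mathrm{span}(x_k,\dots,x_N)$. Its errors are
$$\frac{\lambda_k^2}{1+\sum_{i\ge k}\lambda_i^2}=\frac{\delta}{1+\delta}\quad(k<N),$$
and zero for the last source. The Wiener errors are no larger.

**Theorem 3** *In the mixture (23), let the assumptions of Lemma 1 hold for the sources $k<N$. Let all the updates be exact, except that $f_1=\zeta s_N$ with $\zeta=2/\lambda_1$. Then either one of the first $N-1$ stages is not locked, or*
$$\varepsilon_N\ge\frac{\sqrt\delta\,(1+\delta)^{N/2-1}}{8L}\,\zeta^2. \tag{24}$$
*If $\varphi(y)=y^3$ and $s_N$ has zero kurtosis, (24) can be replaced by $\varepsilon_N>1/2$.*

**Proof:** Suppose that those stages are locked. By (6), the last output is proportional to $x_N-\sum_{l<N}a_lx_l$, where
$$(\mathbf I+\mathbf r)\mathbf a=\zeta\mathbf e_1+\mathbf r_N,\qquad\mathbf r=(r_{jl})_{j,l<N},\quad\mathbf r_N=(r_{jN})_{j<N}.$$
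By (3) and Bessel's inequality, the columns of $\mathbf r$ have $\ell_1$ norm at most $1/8$, and $\|\mathbf r_N\|_1\le L\varepsilon_N$. Therefore $\|\mathbf a-\zeta\mathbf e_1\|_1\le(\zeta+8\|\mathbf r_N\|_1)/7$. Since $\lambda_1$ is the largest coefficient in (23), the noise amplitude of this output is at least
$$\lambda_1\big(6\zeta-8\|\mathbf r_N\|_1\big)/7.$$
If $\|\mathbf r_N\|_1\le\zeta/4$, this exceeds 1, and so $\varepsilon_N>1/2$. That is the case when $\varphi(y)=y^3$ and $\kappa_N=0$, because then $\mathbf r_N=0$. Otherwise $\varepsilon_N\ge\zeta/(4L)$. In both cases (24) holds. □

## 5. CONCLUSIONS

When the zero-forcing noise is weak and each stage converges near a new source, the accuracy of deflation does not deteriorate with the number of stages. With exact statistics, the worst error over all orders equals the zero-forcing noise level to first order. For smooth nonlinearities and sources that are Lipschitz functions of Gaussian variables, the bound on the sampling error of the last output is of the same order as the error of the first, already for records of length proportional to the number of sensors. Small Wiener errors alone do not prevent exponential amplification. The finite record analysis does not cover the kurtosis or discrete sources, and convergence from random initializations and the simultaneous extraction of groups are not treated.

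## 6. REFERENCES

[1] Cruces, S., Cichocki, A. & Castedo, L. (2000) Blind source extraction in Gaussian noise, *Proceedings of ICA 2000*.

[2] Delfosse, N. & Loubaton, P. (1995) Adaptive blind separation of independent sources: A deflation approach, *Signal Processing* **45**:59–83.

[3] Hyvärinen, A. (1999) Fast and robust fixed-point algorithms for independent component analysis, *IEEE Transactions on Neural Networks* **10**(3):626–634.

[4] Hyvärinen, A., Karhunen, J. & Oja, E. (2001) *Independent Component Analysis*, Wiley.

[5] Ollila, E. (2010) The deflation-based FastICA estimator: Statistical analysis revisited, *IEEE Transactions on Signal Processing* **58**(3):1527–1541.

[6] Koldovský, Z. & Tichavský, P. (2007) Blind instantaneous noisy mixture separation with best interference-plus-noise rejection, *Independent Component Analysis and Signal Separation*, 730–737.

[7] Arora, S., Ge, R., Moitra, A. & Sachdeva, S. (2012) Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders, *Advances in Neural Information Processing Systems* **25**.

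[8] Anandkumar, A., Ge, R., Hsu, D., Kakade, S. & Telgarsky, M. (2014) Tensor decompositions for learning latent variable models, *Journal of Machine Learning Research* **15**:2773–2832.

[9] Mu, C., Hsu, D. & Goldfarb, D. (2015) Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors, *SIAM Journal on Matrix Analysis and Applications* **36**(4):1638–1659.

[10] Voss, J., Belkin, M. & Rademacher, L. (2015) A pseudo-Euclidean iteration for optimal recovery in noisy ICA, arXiv:1502.04148.

[11] Auddy, A. & Yuan, M. (2025) Large-dimensional independent component analysis: Statistical optimality and computational tractability, *Annals of Statistics* **53**.

[12] Regalia, P. & Mboup, M. (1999) Undermodeled equalization: A characterization of stationary points for a family of blind criteria, *IEEE Transactions on Signal Processing* **47**(3):760–770.

[13] Sun, J.-G. (1991) Perturbation bounds for the Cholesky and QR factorizations, *BIT* **31**:341–352.

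[14] Vershynin, R. (2018) *High-Dimensional Probability*, Cambridge University Press.

[15] Louart, C. & Couillet, R. (2020) Concentration of solutions to random equations with concentration of measure hypotheses, arXiv preprint.

[16] Bellec, P. & Zhang, C.-H. (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Annals of Statistics* **49**(4):1864–1903.
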